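\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\one}{\mathbf 1}

\title{Half a Nat per Parameter:\\ Exact Risk of Next-Token Heads with a Large Vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The head of a language model is a softmax regression over a very large vocabulary. Exact high-dimensional theories of softmax regression, however, keep the number of classes fixed. We solve the problem when the vocabulary size $V$, the width $p$ and the sample size $n$ grow together, with $V$ allowed to be far larger than $p$. The features are Gaussian with general covariance, the head may be misspecified, and the token frequencies are comparable. We determine the training and test cross-entropy under weight decay. The formulas hold to $o(1)$ nats before the head starts to memorize, and to leading order throughout. We also locate the sharp interpolation threshold. For a well-specified head and a homogeneous vocabulary with conditional entropy $H\asymp\log V$, it lies at $pV=2nH$: the head stores half a nat of text per parameter. Below this point the optimal training loss is $H-pV/(2n)$ and, as weight decay vanishes, the test loss is $H+pV/(2n)$ to leading order. Thus Akaike's correction remains exact until the training loss reaches zero. An explicit example displays the whole double descent curve.
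\end{abstract}

\section{Introduction}

In head tuning, a pre-trained language model is frozen and a linear map from its representation to the next token is fitted. This is the simplest setting in which to ask how model size affects prediction. Luo, Wang and Huang \cite{LWH} study the question with a linear-Gaussian hidden Markov model (HMM). They treat the next word as a real vector and fit it by least squares. Adapting \cite{HMRT}, they obtain a double descent curve that peaks when the width $p$ equals the sample size $n$.

Actual heads choose among $V$ discrete tokens and are judged by cross-entropy, as is the experiment in \cite{LWH}. Multivariate least squares splits into one problem per output, so the number of outputs does not move its peak. Cross-entropy couples the outputs. It is then unclear even where the peak lies, since $V$ typically exceeds $p$ and the existing exact theories need $V$ to stay bounded.

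We answer the model-size question for cross-entropy with $V\to\infty$. There are three main results.
\begin{itemize}
\item In the underparametrized regime, the test loss is the loss of the population ridge head plus an explicit variance, up to $o(1)$ nats (Theorem~\ref{t1}). This regime includes $pV\asymp n$.
\item The same formula holds to leading order in the overparametrized regime, once each token is given an effective weight decay (Theorem~\ref{t2}). These values solve a deterministic concave problem.
\item Interpolation has a sharp threshold, set by the entropy of the training labels (Theorem~\ref{t3}). Each parameter accounts for half a nat.
\end{itemize}
The proofs construct matching primal and dual solutions. The dual solution tilts the population head towards the sampling error of each class mean.

\subsection*{Related Work}

\paragraph{Large language models.}
Head tuning on HMM data was studied in \cite{WXM}. Experiments in \cite{AL,Morris} measure a roughly constant capacity in bits per parameter, and \cite{Morris} relates double descent to the point where the data fill this capacity. Linear associative memories give a related model of storage \cite{NLB}. Their sharp capacity is studied in \cite{BKNLL,GGM}, and \cite{GGM} finds the constant $1/2$ by statistical physics. That model stores one random association per class and has no test distribution. The same constant appears in Gardner's replica calculation for a perceptron with very biased labels \cite{Gardner}. We prove the law for labels that depend on the features, and we determine the losses on both sides of the threshold.

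\paragraph{Double descent.}
Following \cite{Belkin}, exact risk curves for least squares were obtained in \cite{HMRT}. For two classes, the separability threshold is due to Cover \cite{Cover} for random labels and to Cand\`es and Sur \cite{CS} for logistic labels. The estimator is analyzed in \cite{SC}, and dependent data in \cite{MHA}. A fixed number of classes is treated in \cite{Loureiro,TB,AMS}. For a growing number of classes, \cite{AGL} gives minimax rates and \cite{WS} characterizes the consistency of minimum-norm interpolation when $p\gg n$. To our knowledge, neither the exact cross-entropy risk nor the threshold with informative labels was known in this regime.

Three older ideas inform the argument. Owen \cite{Owen} showed, in fixed dimension, that a rare class enters logistic regression through an exponential tilt towards its mean. Our truncated second-moment estimate is of the kind used for the random energy model \cite{Derrida,Bovier}. The multistage repair of violated constraints follows the strategy of \cite{KR}.

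\section{Formulations and Notation}

\paragraph{Data distribution.}
As in \cite{LWH}, let the hidden states of a sentence be a Gaussian Markov chain, and let the representation $x\in\mathbb R^p$ be a noisy linear function of the last state. We draw the next token $y\in[V]$ from the softmax of an affine function of the next state. We only use that the representation and the logits are jointly Gaussian. Equivalently,
\[
x\sim N(0,\Sigma),\qquad \PP(y=k\mid x,\zeta)\propto\exp(u_k\cdot x+\zeta_k),
\]
where $\zeta\in\mathbb R^V$ is independent of $x$ and Gaussian with arbitrary mean and covariance. It carries what the representation misses. The model is \emph{well specified} if $\zeta$ is deterministic. We observe $n$ independent pairs $(x_t,y_t)$, one from each of $n$ sentences.

\paragraph{Model setting.}
A head $B=(w_k,b_k)_{k\le V}$ has logits $z_k(x)=w_k\cdot x+b_k$. Write
\[
c_B(x)=\log\sum_ke^{z_k(x)},\qquad P^B_k(x)=e^{z_k(x)-c_B(x)},\qquad \ell(B;x,y)=-\log P^B_y(x).
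\]
Its test loss is $R(B)=\E\ell(B;x,y)$, and its loss on token $k$ is $R_k(B)=\E[\ell(B;x,y)\mid y=k]$. Its training loss $\widehat R(B)$ is the sample average of $\ell$. For a fixed weight decay $\lambda>0$, the trained head is
\[
\widehat B\in\arg\min_B\ \widehat R(B)+\frac{\lambda}{2V}\sum_k|w_k|^2 .
\]
When every token occurs in the sample, it exists and is unique up to a common shift of the biases.

\paragraph{Notation.}
Put $L=\log V$, $q_k(x)=\PP(y=k\mid x)$, $\pi_k=\PP(y=k)$ and $n_k=n\pi_k$. Let
\[
\mu_k=\E[x\mid y=k],\qquad g_k=\frac1{n_k}\sum_{t:y_t=k}(x_t-\mu_k),\qquad h_k=\E[-\log q_k(x)\mid y=k].
\]
Thus $H=\sum_k\pi_kh_k$ is the conditional entropy of the next token. The vocabulary is \emph{homogeneous} if $\pi_k$ and $h_k$ do not depend on $k$. All limits are taken as $V\to\infty$, under the following standing assumption.

\begin{assumption}\label{as}
For a constant $M$:
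\begin{enumerate}
\item $0<\|\Sigma\|\le M$, and $u_k^T\Sigma u_k\le ML$ for all $k$;
\item $1/(MV)\le\pi_k\le M/V$ for all $k$;
\item $pV\le MnL$, and $n/V$ grows faster than every power of $L$.
\end{enumerate}
\end{assumption}

\paragraph{Remark.}
The ratio $V/p$ may tend to zero or to infinity. The vectors $u_k$ may be clustered, hierarchical or of low rank. Logits of variance comparable to $L$ are what is needed to lower the entropy by a constant fraction of $L$.

\section{Analysis}

We first introduce the deterministic quantities. We then treat the two regimes and locate the boundary between them.

\subsection{Foundational Preparation}

For $j=1,2$ let $\df_j(\kappa)=\Tr[\Sigma^j(\Sigma+\kappa I)^{-j}]$.

\begin{definition}
For token weights $\alpha\in[1/V,1]^V$, let $B_\alpha$ minimize the population objective
\begin{equation}\label{pop}
\sum_k\alpha_k\pi_kR_k(B)+\frac{\lambda}{2V}\sum_k|w_k|^2 .
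\end{equation}
Define
\[
\kappa_k=\frac{\lambda}{V\pi_k\alpha_k},\qquad
r_k=R_k(B_\alpha)-\frac{2\df_1(\kappa_k)-\df_2(\kappa_k)}{2n_k},
\]
\[
\mathcal R_{\rm train}(\alpha)=\sum_k\pi_kr_k,\qquad
\mathcal R_{\rm test}(\alpha)=R(B_\alpha)+\frac1{2n}\sum_k\df_2(\kappa_k).
\]
\end{definition}

The two terms of $\mathcal R_{\rm test}$ play the roles of bias and variance. The trained weights of token $k$ will turn out to be those of $B_\alpha$ plus $(\Sigma+\kappa_kI)^{-1}g_k$. This perturbation costs $\df_2/(2n_k)$ on a fresh occurrence of the token. On each training occurrence it also raises the correct logit by $\df_1/n_k$. Hence $r_k$ is the predicted training loss of token $k$.

\subsection{Underparametrized Asymptotics}

As long as the predicted training losses are well above zero, no reweighting is needed.

\begin{theorem}\label{t1}
Take $\alpha=\one$. Suppose that $pV=o(nL)$, or that $r_k\ge\varepsilon L$ for all $k$ and some fixed $\varepsilon>0$. Then
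\[
\widehat R(\widehat B)=\mathcal R_{\rm train}(\one)+o_\PP(1),\qquad
R(\widehat B)=\mathcal R_{\rm test}(\one)+o_\PP(1).
\]
\end{theorem}

The proof is in Appendix~\ref{B}. The generalization gap is therefore $n^{-1}\sum_k\df_1(\kappa_k)+o_\PP(1)$. This is Akaike's correction \cite{Akaike} with the ridge degrees of freedom. For two classes, classical likelihood theory fails once the number of parameters is proportional to $n$ \cite{SC}. With a large vocabulary this correction remains valid with order $n\log V$ parameters.

\subsection{Overparametrized Asymptotics}

For a larger model, the unweighted formula would predict negative training losses. The weights $\alpha$ correct this.

\begin{definition}
Let $\alpha^*$ maximize over $[1/V,1]^V$ the function
\[
\mathcal F(\alpha)=\bigl(\text{minimum value of \eqref{pop}}\bigr)-\frac1{2n}\sum_k\alpha_k\df_1(\kappa_k).
\]
\end{definition}

The first term is a minimum of affine functions of $\alpha$. The subtracted term is strictly convex, because $a\mapsto a^2/(a+b)$ is strictly convex for $a,b>0$. So $\alpha^*$ is unique. Differentiation gives $\partial\mathcal F/\partial\alpha_k=\pi_kr_k$. Thus, apart from the floor $1/V$, which keeps the biases finite, each token has either $\alpha_k^*=1$ and $r_k\ge0$, or $\alpha^*_k<1$ and $r_k=0$.

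\begin{theorem}\label{t2}
Take $\alpha=\alpha^*$, and let $\bar w_k$ be the weights of $B_{\alpha^*}$. Then
\[
\widehat R(\widehat B)=\mathcal R_{\rm train}(\alpha^*)+O_\PP(L^{3/4}),\qquad
R(\widehat B)=\mathcal R_{\rm test}(\alpha^*)+O_\PP(L^{3/4}),
\]
\[
\frac1V\sum_k\bigl|\widehat w_k-\bar w_k-(\Sigma+\kappa_kI)^{-1}g_k\bigr|^2=O_\PP(L^{1/2}).
\]
\end{theorem}

The proof is in Appendix~\ref{B}. The natural scale of both the losses and the squared weights is $L$. For least squares interpolation, the effective regularization solves $\df_1(\kappa)=n$ \cite{HMRT}. Its counterpart for a memorized token is
\[
2\df_1(\kappa_k)-\df_2(\kappa_k)=2n_kR_k(B_{\alpha^*}).
\]
As weight decay vanishes, the training loss depends on the data only through frequencies and entropies.

\begin{corollary}\label{c1}
Let the model be well specified and $\Sigma\succeq I/M$. For a constant $C$ depending only on $M$,
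\[
\Bigl|\widehat R(\widehat B)-\sum_k\Bigl(\pi_kh_k-\frac p{2n}\Bigr)_+\Bigr|\le C\lambda L+O_\PP(L^{3/4}).
\]
If $n_kh_k\ge(1+\varepsilon)p/2$ for all $k$ and some fixed $\varepsilon>0$, the same bound holds for $|R(\widehat B)-H-pV/(2n)|$.
\end{corollary}

\subsection{The Interpolation Threshold}

The next theorem concerns all heads, with no penalty and no bound on their norms.

\begin{theorem}\label{t3}
Let the model be well specified, let $\Sigma$ be nonsingular, and fix $\varepsilon>0$.
\begin{enumerate}
\item If $h_k\ge p/(2n_k)+\varepsilon L$ for all $k$, then with probability tending to one the maximum likelihood head exists, and
\[
\min_B\widehat R(B)=H-\frac{pV}{2n}+o_\PP(1).
\]
\item If $h_k\le p/(2n_k)-\varepsilon L$ for all $k$, then with probability tending to one some head strictly ranks the correct token first on every training example. In particular $\inf_B\widehat R(B)=0$.
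\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{C}.

\paragraph{Remark.}
For a homogeneous vocabulary with $H\asymp L$, the threshold is
\[
pV=(2+o(1))\,nH .
\]
For uniformly random labels it is $n\sim pV/(2\log V)$, the many-class analogue of Cover's theorem. By Corollary~\ref{c1}, the test loss at vanishing weight decay approaches $2H$, to leading order, as the threshold is approached from below.

\section{A Worked Example}

Let $\Sigma=I$ and $V\le p$. Let the $u_k$ be orthogonal with $|u_k|^2=2\chi L$, and let the $\zeta_k$ be independent $N(0,2(\beta-\chi)L)$, where $0<\chi\le\beta<1$. Here $\beta$ measures how predictable the language is, and $\chi$ is the part that the representation captures. Let the normalized model size $pV/(2nL)$ tend to $\gamma>0$.

\begin{corollary}\label{c2}
Put $t=\min\{(1+\lambda)^{-1},\,1-\sqrt{(1-1/(\chi+\gamma))_+}\}$. Then $R(\widehat B)/L\to1-\chi(2t-t^2)+\gamma t^2$ in probability. As $\lambda\downarrow0$, this limit tends to
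\[
\begin{cases}
1-\chi+\gamma,&\chi+\gamma\le1,\\[2pt]
2\gamma\bigl(1-\sqrt{1-1/(\chi+\gamma)}\bigr),&\chi+\gamma\ge1 .
\end{cases}
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{D}. Suppose that wider representations capture more, say $\chi=\min(2\gamma,1/4)$ with $\beta=1/4$. The curve falls from $1$ to $7/8$ at $\gamma=1/8$. It then rises to a cusp of height $3/2$ at $\gamma=3/4$, and descends again towards $1$. In general, before the cusp, extra width helps exactly when $d\chi/d\gamma>1$.

\section{Conclusion}

For a softmax head over a large vocabulary, model complexity should be compared with the entropy of the training labels. Before the parameter count reaches twice this entropy, classical degrees of freedom give the generalization gap. Beyond that point the head interpolates and acquires an effective weight decay.

The analysis assumes Gaussian features, independent sentences and comparable token frequencies. It does not cover Zipf frequencies or training on one dependent trajectory. Our formulas for the test loss take $V\to\infty$ before $\lambda\downarrow0$, and they are accurate only to leading order once memorization begins.

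\appendix
\begin{center}\bf\Large Appendix\end{center}

\section{Auxiliary Lemmas}\label{A}

Constants may depend on $M,\lambda,\varepsilon$. Put $m=n/V$, $s=L^{2/3}$, $X=(x,1)$ and $\theta_k=(w_k,b_k)$. We write $\hE$ for the training average. Applied to a function of $(x,y)$, $\E$ integrates over a fresh pair with the training set held fixed.

A quantity is \emph{negligible}, written $\negl$, if it is $O(L^{-D})$ for every $D$, uniformly in token indices. For random quantities this is meant in probability. Examples are $L/\sqrt m$, $V^{-c}$ and $e^{-cs^2/L}$. ``Almost all tokens'' means all but a negligible fraction. A head is \emph{moderate} if $|w_k|\lesssim\sqrt L$ and $|b_k|\lesssim L$ for all $k$. We use two standard facts.

\begin{itemize}
\item[(G1)] Under a law with a log-concave density relative to a standard Gaussian, a $K$-Lipschitz function is $O(K)$-sub-Gaussian about its mean \cite{Ledoux}. The functions $P_k^B$ are log-concave, and so are the $q_k$ by Pr\'ekopa's theorem. Hence this applies to the law of $x$, to its reweighting by $P_k^B$, to the law of $x$ given $y=k$, and to products of such laws.
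\item[(G2)] If $0\le\omega\le1$ and $\E\omega\le a\le1$, then $\E[\omega\,(v\cdot x)^2]\lesssim a\log(e/a)$ for unit vectors $v$. This follows by integrating the Gaussian tail. In particular $|\E\omega x|\lesssim a\sqrt{\log(e/a)}$ and $|\mu_k|\lesssim\sqrt L$.
\end{itemize}

Let $T_k\succeq0$ be deterministic matrices of bounded norm. Set
\[
\xi_k=T_kg_k,\qquad v_k=\Tr(T_k\Sigma T_k\Sigma)/n_k\lesssim L,\qquad e_k(x)=\exp(\xi_k\cdot x-v_k/2).
\]
Let $N_k$ count the examples with label $k$, and let $\mathbf X_I$ be the matrix with rows $x_t$, $t\in I$.

\begin{lemma}\label{l1}
Fix $V^{O(1)}$ vectors $a$ with $|a|\lesssim\sqrt L$ and $V^{O(1)}$ matrices $A\succeq0$ with $\|A\|\lesssim1$. With probability $1-O(V^{-10})$ the following hold.
\begin{enumerate}
\item $|g_k|\lesssim\sqrt L$, and each of
\[
N_k/n_k-1,\qquad a\cdot g_k,\qquad g_k^TAg_k-\Tr(A\Sigma)/n_k,\qquad \xi_k^T\Sigma\xi_l\quad(k\ne l)
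\]
is $O(L/\sqrt m)$.
\item $\|\mathbf X_I\|^2\lesssim p+|I|\log(en/|I|)$ for all nonempty $I$. Consequently, if $|w_k|\le\rho$ and $|b_k|\le\rho\sqrt L$ for all $k$, then $\hE\max_kz_k^2\lesssim\rho^2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Chernoff's bound controls $N_k$. Given the labels, the $g_k$ are independent, centered, and $O(m^{-1/2})$-Lipschitz in the features. So (G1) controls $a\cdot g_k$. It also gives
\[
|A^{1/2}g_k|=\sqrt{N_k\Tr(A\Sigma_k)}/n_k+O(\sqrt{L/m}),
\]
where $\Sigma_k$ is the covariance of $x$ given $y=k$. The variable $|A^{1/2}x|-\sqrt{\Tr(A\Sigma)}$ is $O(1)$-sub-Gaussian. Conditional on $y=k$, its $L^2$ norm is therefore $O(\sqrt L)$. Since $|\mu_k|\lesssim\sqrt L$, we get $\sqrt{\Tr(A\Sigma_k)}=\sqrt{\Tr(A\Sigma)}+O(\sqrt L)$. With $p\lesssim mL$, this proves the quadratic estimates. The cross terms follow from the linear estimate by conditioning on $g_l$.

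The singular values of an $i\times p$ standard Gaussian matrix lie within $\sqrt i+u$ of $\sqrt p$ except with probability $2e^{-u^2/2}$ \cite{DS}. A union bound gives the estimate on $\mathbf X_I$. Finally, partition the examples into sets $I_k$ according to which $k$ maximizes $|w_k\cdot x_t|$. Then $\sum_k\|\mathbf X_{I_k}\|^2\lesssim pV+n\log(eV)\lesssim nL$.
\end{proof}

We work on this event, with all the deterministic vectors and matrices needed below included. Call a function $F\ge0$ \emph{stable} if
\[
F(x+t\Sigma\xi_k)=(1+\negl)F(x)\quad\text{uniformly in $x$, $k$ and $|t|\le1$}.
\]
By Lemma~\ref{l1}, the $q_l$ are stable, and so are the probabilities of any fixed moderate head. Stability is preserved by nonnegative sums, products of boundedly many factors, and minima with constants. The Gaussian shift formula gives, for any $F\ge0$,
\begin{equation}\label{shift}
\E[Fe_k]=(1+\negl)\,\E F(x+\Sigma\xi_k).
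\end{equation}
For stable $F$ and $k\ne l$, it follows that
\begin{equation}\label{stable}
\E[Fe_k]=(1+\negl)\E F,\qquad \E[Fe_ke_l]=(1+\negl)\E F,\qquad \E[F\one\{\xi_k\cdot x>s/2\}]\le\negl\cdot\E F.
\end{equation}
For the last estimate, use $\E[Fe^{t\xi_k\cdot x}]\le2e^{Ct^2L}\E F$ with $t$ a small multiple of $s/L$.

The next lemma supplies the dual solution. For $\alpha\in[0,1]^V$ write $\bar\alpha(x)=\E[\alpha_y\mid x]$, which is stable.

\begin{lemma}[Tilting]\label{l2}
Let $\bar P(x)$ be a deterministic probability vector with stable coordinates and $\E[\bar\alpha\bar P_k]\lesssim\pi_k$. Put
\[
\tau_k=\bar P_ke_k,\qquad \delta_k=\pi_k^{-1}\E\bigl[\bar\alpha\bar P_k\one\{\bar P_k>e^{-v_k/2-2s}\}\bigr],
\]
and suppose that $\sum_k\pi_k\delta_k$ is negligible. Then
\begin{equation}\label{mass}
\E\Bigl[\bar\alpha\,\Bigl|\sum_k\tau_k-1\Bigr|\Bigr]=\negl .
\end{equation}
Moreover, for each $D$, with probability tending to one we can attach a probability vector $\nu$ to each training example so that
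\begin{gather}
\bigl|\hE[\alpha_y\nu_kX]-\E[\bar\alpha\bar P_k\cdot(x+\Sigma\xi_k,1)]\bigr|\le\pi_k\bigl(L^{-D}+L^{C_D}\sqrt{\delta_k}\bigr)\quad\text{for every }k,\label{col}\\
\hE\Bigl[\alpha_y\sum_k(\nu_k-\tau_k)_+\Bigr]\le L^{-D}.\label{tv}
\end{gather}
\end{lemma}

\begin{proof}
Let $\check P_k=\min(\bar P_k,e^{-v_k/2-2s})$, which is stable. For $J\subset[V]$ define
\[
U_k=\bar P_k+\one_{k\notin J}\check P_k(e_k-1)\ge0,\qquad S=\sum_kU_k .
\]

\emph{Step 1: $\E[F|S-1|]\le\negl\cdot\E F$ for stable $F$.}
Put $\bar e_k=e_k\one\{\xi_k\cdot x\le v_k+s\}$, so that $\check P_k\bar e_k\le e^{-s}$. By \eqref{shift} and \eqref{stable}, $\E[F(e_k-\bar e_k)]\le\negl\cdot\E F$ for every stable $F$. Let $Z=\sum_{k\notin J}\check P_k\bar e_k$ and $Z_0=\sum_{k\notin J}\check P_k\le1$. The diagonal terms of $Z^2$ sum to at most $e^{-s}Z$. Hence \eqref{stable} gives
\[
\E[FZ^2]\le\E[FZ_0^2]+\negl\cdot\E F,\qquad \E[FZZ_0]\ge\E[FZ_0^2]-\negl\cdot\E F.
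\]
So $\E[F(Z-Z_0)^2]\le\negl\cdot\E F$, and the claim follows.

\emph{Step 2: normalization.}
Define $\nu^J=U/S$ if $S\ge1$, and $\nu^J=U+(1-S)\bar P$ otherwise. This is a probability vector, and
\[
|\nu_k^J-U_k|\le(2\bar P_k+\one_{k\notin J}\check P_ke_k)\min(1,|S-1|).
\]
Multiply by $\bar\alpha$ and integrate. Step 1 handles the term with $\bar P_k$. For the other term use \eqref{shift} and
\[
|S(x+\Sigma\xi_k)-S(x)|\le\negl\cdot(1+S(x))+3e^{\xi_k\cdot x-2s},
\]
and then Step 1 and \eqref{stable}. We obtain $\E[\bar\alpha|\nu^J_k-U_k|]\le\negl\cdot\pi_k$.

Write $\delta_k'=\delta_k+\negl$. By \eqref{stable}, both $\E[\bar\alpha(\bar P_k-\check P_k)]$ and $\E[\bar\alpha(\bar P_k-\check P_k)e_k]$ are $O(\pi_k\delta_k')$. Therefore
\begin{equation}\label{close}
\E[\bar\alpha|\nu_k^J-\tau_k|]\lesssim\pi_k\delta_k'\quad(k\notin J),\qquad
\E[\bar\alpha|\nu_k^J-\check P_k|]\lesssim\pi_k\delta_k'\quad(k\in J).
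\end{equation}
Taking $J=\emptyset$ proves \eqref{mass}. In both cases $\nu^J_k$ is this close to a function bounded by $e^{-s}$, namely $\check P_k\bar e_k$ or $\check P_k$. Thus also $\E[\bar\alpha(\nu^J_k)^2]\lesssim\pi_k\delta_k'$.

\emph{Step 3: grouping the tokens.}
Let $G=\lceil L^{2D+2}\rceil$. The numbers $\alpha_l\E[q_l\check P_k]$ are $O(e^{-2s}/V)$, and their sum over $l$ is $O(\pi_k)$. Chernoff's bound for a random assignment shows that $[V]$ has a deterministic partition into $G$ groups with
\[
\E[\alpha_y\one\{y\in J(k)\}\check P_k]\lesssim\pi_k/G\quad\text{for all }k.
\]
Here $J(k)$ is the group containing $k$. Attach $\nu=\nu^{J(y)}(x)$ to the pair $(x,y)$. By \eqref{close} and \eqref{stable},
\[
\E[\alpha_y|\nu_k-\tau_k|]\lesssim\pi_k(G\delta_k'+1/G).
\]
Cauchy--Schwarz in each direction, (G2) and \eqref{shift} now give
\[
\bigl|\E[\alpha_y\nu_kX]-\E[\bar\alpha\bar P_k\cdot(x+\Sigma\xi_k,1)]\bigr|\lesssim\pi_k\sqrt L\,\bigl(G\sqrt{\delta_k'}+G^{-1/2}\bigr).
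\]

\emph{Step 4: passing to the sample.}
Fix a group $J$. Condition on which examples have labels in $J$, and on all the other examples. This determines $\nu^J$, together with the estimates of Lemma~\ref{l1} on which Steps 1 and 2 rely. The remaining examples are independent draws from the law given $y\in J$, and their number is $(1+\negl)n\PP(y\in J)$.

We may truncate at $|x|^2\le CmL$, since larger values have probability at most $e^{-mL}$. Bernstein's inequality in Hilbert space \cite{Pinelis} states that a sum of independent centered vectors, of norm at most $b$ and total second moment $\sigma^2$, has norm $O(\sigma\sqrt u+bu)$ except with probability $2e^{-u}$. Apply it to $\alpha_y\nu_kX$ with $b\lesssim\sqrt{mL}$, $\sigma^2\lesssim m^2L\delta_k'$ and $u=10L$. Summing over groups gives
\[
|(\hE-\E)[\alpha_y\nu_kX]|\lesssim\pi_k\bigl(GL\sqrt{\delta_k'}+\negl\bigr)\quad\text{for all }k,
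\]
which proves \eqref{col}.

For \eqref{tv}, use the same conditioning. If $k\notin J$, then $\tau_k$ is also determined and \eqref{close} applies. If $k\in J$, bound $(\nu_k-\tau_k)_+$ by $\nu_k$. The conditional expectations sum to $O(1/G)$, and Markov's inequality finishes the proof.
\end{proof}

For $a\ge1$ we have $a\log a\le(a-1)(1+\log a)$. In each of our applications, $\hE\max_k(\log\tau_k)^2\lesssim L^2$ by Lemma~\ref{l1}. So \eqref{tv} and Cauchy--Schwarz imply
\begin{equation}\label{kl}
\hE\Bigl[\alpha_y\sum_k\nu_k\log(\nu_k/\tau_k)\Bigr]\lesssim L^{1-D/2}.
\end{equation}

We next construct the primal solution. Let $\bar B$ be a deterministic moderate head, with probabilities $\bar P$ and log-partition function $c$. Define $\widetilde B$ by
\[
\widetilde w_k=\bar w_k+\xi_k,\qquad \widetilde b_k=\bar b_k-v_k/2 .
\]
It is moderate, and $\tau_k=e^{\widetilde z_k-c}$. Put $r_k=R_k(\bar B)-\Tr(T_k\Sigma)/n_k+v_k/2$.

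\begin{lemma}\label{l3}
For deterministic $\alpha\in[0,1]^V$,
\[
\hE[-\alpha_y\log\tau_y]=\sum_k\alpha_k\pi_kr_k+\negl.
\]
If $r_k\ge-1$ for almost all tokens, then $\widehat R(\widetilde B)\le\sum_k\pi_kr_k+O_\PP(\sqrt L)$. The error is negligible if $r_k\ge\varepsilon L$ for almost all tokens and the hypothesis of Lemma~\ref{l2} holds with $\alpha=\one$.
\end{lemma}

\begin{proof}
We have $-\log\tau_y=\ell(\bar B;x,y)-\xi_y\cdot x+v_y/2$ and $\sum_{t:y_t=k}x_t=N_k\mu_k+n_kg_k$. The first claim follows from Chebyshev's inequality and Lemma~\ref{l1}. Next, with $S'=\sum_{k\ne y}\tau_k$,
\[
\ell(\widetilde B;x,y)\le-\log\tau_y+(\log S')_++\log(1+\tau_y).
\]

Let $\xi^{(t)}$ be computed with example $t$ omitted from the sums $g_k$. It is independent of that example, and it agrees with $\xi$ at all $k\ne y_t$. It satisfies Lemma~\ref{l1} except for a negligible fraction of the indices $t$. Those indices contribute negligibly, because $\hE(\log S')_+^2\lesssim L^2$. For the other indices, integrate over $x_t$. Then \eqref{stable} gives $\hE(\log S')_+=O_\PP(1)$. Under the final hypothesis, \eqref{mass} makes this term negligible.

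For $y_t=k$, write
\[
\xi_k\cdot x_t=\xi_k^{(t)}\cdot x_t+(x_t-\mu_k)^TT_kx_t/n_k .
\]
Given $x_t$ and the labels, the first term is centered and $O(|x_t|/\sqrt m)$-sub-Gaussian. As in Lemma~\ref{l1}, the second differs from $\Tr(T_k\Sigma)/n_k$ negligibly in every fixed moment. Also $\ell(\bar B;x_t,k)-R_k(\bar B)$ is $O(\sqrt L)$-sub-Gaussian by (G1). So $\log\tau_k(x_t)+r_k$ has $L^j$ norm $O(\sqrt L)$ for each fixed $j$. Since $|r_k|\lesssim L$ for every token, $\hE\log(1+\tau_y)$ is $O_\PP(\sqrt L)$ in the first case and negligible in the second.
\end{proof}

\section{Proof of Theorems 1 and 2}\label{B}

Take $\alpha=\one$ for Theorem~\ref{t1} and $\alpha=\alpha^*$ for Theorem~\ref{t2}. Use Appendix~\ref{A} with $\bar B=B_\alpha$ and $T_k=(\Sigma+\kappa_kI)^{-1}$. Then $v_k=\df_2(\kappa_k)/n_k$, and the two definitions of $r_k$ agree. Abbreviate $R_k=R_k(\bar B)$ and $\bar c=\E c(x)$.

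\subsection{The population head}

The first-order conditions for \eqref{pop} are
\begin{equation}\label{foc}
\E[\bar\alpha\bar P_k]=\alpha_k\pi_k,\qquad \E[\bar\alpha\bar P_kx]=\alpha_k\pi_k(\mu_k-\kappa_k\bar w_k).
\end{equation}
By (G2), $|\kappa_k\bar w_k|\lesssim\sqrt L$, that is, $|\bar w_k|\lesssim\alpha_k\sqrt L$. Jensen's inequality for $\log(\bar P_k/\bar P_l)$, under the weight $\bar\alpha\bar P_l$, gives
\[
\bar b_k-\bar b_l+(\bar w_k-\bar w_l)\cdot(\mu_l-\kappa_l\bar w_l)\le\log\frac{\alpha_k\pi_k}{\alpha_l\pi_l}.
\]
So $\bar B$ is moderate after a common shift of the biases.

The same argument applies to $\widehat B$. Indeed, its first-order conditions give $\sum_tP_k^{\widehat B}(x_t)=N_k$. These weights are thus a convex combination of indicators of sets of size $N_k$. By Lemma~\ref{l1}, the sum of the $x_t$ over any such set has norm $O(m\sqrt L)$. This bound replaces (G2).

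Let $Q$ be the measure on pairs $(k,x)$ with density $\bar\alpha(x)\bar P_k(x)$ relative to the law of $x$. Its marginals are dominated by $\pi$ and by the law of $x$. Put $f=-\log\bar P_k(x)$. By \eqref{foc},
\begin{equation}\label{self}
f-R_k-\kappa_k|\bar w_k|^2=(f-\E_Q[f\mid k])+(\E_Q[c\mid k]-\bar c)-(\E[c\mid y=k]-\bar c).
\end{equation}
Each bracket is $O(\sqrt L)$-sub-Gaussian under $Q$. For the last two, apply (G1) to $c$ and use Jensen's inequality. For the first, $Q$ is dominated by the probability measure with density $\bar P_k(x)$. Under that measure, (G1) shows that $f$ minus a function of $k$ is $O(\sqrt L)$-sub-Gaussian. Recentering at $\E_Q[f\mid k]$ at most doubles this bound.

By convexity $\bar c\ge\log\sum_ke^{\bar b_k}$, so at most $V^{1/4}$ tokens have $\bar b_k>\bar c-L/4$. Since $R_k=\E[c\mid y=k]-\bar b_k-\bar w_k\cdot\mu_k$, all but an $O(V^{-c})$ fraction of tokens satisfy $R_k\ge L/5-C\sqrt L|\bar w_k|$. For these tokens,
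\begin{equation}\label{dich}
R_k\ge L/10\qquad\text{or}\qquad|\bar w_k|\gtrsim\sqrt L.
\end{equation}

Suppose first that $\alpha=\one$. By \eqref{self} and \eqref{dich}, $Q(f\le c_1L)\lesssim V^{-2c_1}$ for a small $c_1>0$. Since $q_k\le1$,
\[
\PP\bigl(\ell(\bar B;x,y)\le c_1L\bigr)\le V^{c_1}Q(f\le c_1L)\lesssim V^{-c_1}.
\]
Hence $R_k\ge c_1L/2$ for almost all tokens. So under either hypothesis of Theorem~\ref{t1}, $r_k\ge\varepsilon L$ for almost all tokens and some $\varepsilon>0$.

If $\alpha=\alpha^*$, a token at the floor has $0\ge r_k\ge-\df_1(\kappa_k)/n_k$, and in general $\df_1(\kappa_k)/n_k\lesssim\alpha_kL$. Thus, for both theorems,
\begin{equation}\label{kkt}
r_k\ge-1,\qquad(1-\alpha_k)|r_k|\le1
\end{equation}
for almost all tokens, and for all tokens when $\alpha=\alpha^*$. This has two consequences.

First, $\alpha_k\gtrsim1$ for almost all tokens. Indeed, if $\alpha_k\le1/2$, then $R_k\lesssim1+\alpha_kL$ and $|\bar w_k|\lesssim\alpha_k\sqrt L$, and we can apply \eqref{dich}.

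Second, $\df_1(\kappa)\ge(1+\kappa/M)\df_2(\kappa)$ and $r_k\ge-1$ give $v_k/2\le(1-c_2)R_k+1$ for some $c_2>0$. By \eqref{dich}, $R_k+\kappa_k|\bar w_k|^2-v_k/2\gtrsim L$ for almost all tokens. So \eqref{self} shows that
\[
\sum_k\pi_k\delta_k=Q(f<v_k/2+2s)=\negl ,
\]
and Lemma~\ref{l2} applies.

\subsection{Training loss}

We have $\Sigma\xi_k=g_k-\kappa_k\xi_k$ and $\alpha_k\pi_k\kappa_k=\lambda/V$. By \eqref{col} and \eqref{foc},
\[
\sum_k\Bigl|\hE[\alpha_y(\nu_k-\one_{y=k})X]+\frac\lambda V(\widetilde w_k,0)\Bigr|\lesssim L^{-D}.
\]
For any head $B$, Jensen's inequality gives
\[
\ell(B;x,y)\ge-\log\tau_y+\sum_k(\nu_k-\one_{y=k})(z_k-\widetilde z_k)-\sum_k\nu_k\log(\nu_k/\tau_k).
\]
Multiply by $\alpha_y$, use $\ell\ge\alpha_y\ell$, and average at $B=\widehat B$. Write $\Delta w_k=\widehat w_k-\widetilde w_k$ and $\Delta b_k=\widehat b_k-\widetilde b_k$. Both heads are moderate and $D$ is arbitrary. So \eqref{kl} and Lemma~\ref{l3} yield
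\[
\widehat R(\widehat B)+\frac\lambda{2V}\sum_k|\widehat w_k|^2\ge\sum_k\alpha_k\pi_kr_k+\frac\lambda{2V}\sum_k\bigl(|\widetilde w_k|^2+|\Delta w_k|^2\bigr)-\negl .
\]
The left side is at most the objective at $\widetilde B$. Lemma~\ref{l3} and \eqref{kkt} therefore give
\begin{equation}\label{train}
\frac1V\sum_k|\Delta w_k|^2=O_\PP(\varrho),\qquad \widehat R(\widehat B)=\mathcal R_{\rm train}(\alpha)+O_\PP(\sqrt{L\varrho}),
\end{equation}
where $\varrho=\sqrt L$ for Theorem~\ref{t2} and $\varrho$ is negligible for Theorem~\ref{t1}.

\subsection{Test loss in Theorem 2}

Let $\widehat c$ and $\widehat P$ belong to $\widehat B$, and shift its biases so that $\E\widehat c=\bar c$. The head remains moderate. Expanding the losses and using Lemma~\ref{l1} and \eqref{train}, we obtain two expressions:
\begin{align}
R(\widehat B)&=\mathcal R_{\rm test}(\alpha)-\sum_k\pi_k\Delta b_k+O_\PP(\sqrt{L\varrho}),\label{test1}\\
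R(\widehat B)&=\widehat R(\widehat B)+\sum_k\pi_k\widehat w_k\cdot g_k+(\E-\hE)\widehat c+\negl\notag\\
&=\mathcal R_{\rm test}(\alpha)+(\E-\hE)\widehat c+O_\PP(\sqrt{L\varrho}).\label{test2}
\end{align}

\emph{Lower bound.}
Outside a set $\mathcal N$ of negligible Gaussian measure, $|\widehat c-c|\le s/2$ and $|\Delta w_k\cdot x|\le C\sqrt L|\Delta w_k|$ for all $k$. Let
\[
K=\{k:\Delta b_k\ge s+C\sqrt L|\Delta w_k|\}.
\]
For $k\in K$ and $x\notin\mathcal N$ we have $\tau_k\le e^{-s/2}\widehat P_k$. By \eqref{mass}, $\sum_{k\in K}\E[\bar\alpha\tau_k]$ is negligible. Since $\E[\bar\alpha\tau_k]=(1+\negl)\alpha_k\pi_k$, almost all tokens lie outside $K$. Thus $\sum_k\pi_k\Delta b_k\le O_\PP(L^{3/4})$, and \eqref{test1} gives the lower bound.

\emph{Upper bound.}
Split $[V]$ evenly into $G=\lceil L^2\rceil$ groups. For a moderate head $B$, let $c_j$ be the log-partition function over group $j$. By (G1),
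\[
\E c_B\le\log G+\E\max_jc_j\le\max_j\E c_j+O(\sqrt{L\log L}).
\]
The parameters of one group have an $L^{-1}$-net of log-cardinality $O((pV/G)\log L)=o(n)$. At each net point, $(\hE-\E)c_j$ is $O(\sqrt{L/n})$-sub-Gaussian. A union bound and Lemma~\ref{l1} show that $|(\hE-\E)c_j|\lesssim\sqrt L$, uniformly in $j$ and $B$, with probability tending to one. Since $c_B\ge c_j$, we conclude that $(\E-\hE)\widehat c\le O_\PP(\sqrt{L\log L})$. Now \eqref{test2} completes the proof of Theorem~\ref{t2}.

\subsection{Test loss in Theorem 1}

\emph{Lower bound.}
The probabilities of $\widetilde B$ are $\widetilde P_k=\tau_k/\sum_l\tau_l$. By convexity,
\[
0=\E(\widehat c-c)\ge\E\log\sum_k\tau_k+\sum_k\E[\widetilde P_k(\Delta w_k\cdot x+\Delta b_k)].
\]
By \eqref{mass}, $\sum_k|\E\widetilde P_k-\pi_k|$ is negligible. So is the first term on the right, whose integrand has $L^2$ norm $O(L)$. The terms with $\Delta w_k$ are negligible by (G2) and \eqref{train}. Hence $\sum_k\pi_k\Delta b_k\le\negl$, and \eqref{test1} applies.

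\emph{Upper bound.}
By \eqref{test2}, it remains to prove $\hE\widehat c\ge\E\widehat c-o_\PP(1)$. Call $k$ exceptional if $|\Delta w_k|>L^{-2}$. By \eqref{train}, these tokens form a negligible fraction. Replace $\widehat w_k$ by $\widetilde w_k$ for the other tokens, and round the exceptional weights and all biases to fixed $L^{-2}$-nets. This changes the logits by $o(1)$ in mean maximum norm, under both $\E$ and $\hE$. Given the $\widetilde w_k$, the resulting head is indexed by a deterministic set of log-cardinality at most $nL^{-20}$.

Independently of the data, assign the tokens at random to $G=\lceil L^4\rceil$ groups. Let $c^{-J}$ denote the log-partition function with group $J$ omitted. Condition on the grouping, on the labels, and on the features of the examples with labels outside $J$. Each index then determines an $O(\sqrt L)$-Lipschitz function $c^{-J}$. By (G1) and a union bound, uniformly in the index and in $J$,
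\[
\frac1n\Bigl|\sum_{t:y_t\in J}\bigl(c^{-J}(x_t)-\E[c^{-J}\mid y=y_t]\bigr)\Bigr|=O_\PP(L^{-9}).
\]
Sum over $J$ and use $\widehat c\ge\widehat c^{-J}$. This gives $\hE\widehat c\ge\E\,\widehat c^{-J(y)}(x)-o_\PP(1)$.

Finally, $\widehat c-\widehat c^{-J(y)}=-\log(1-\omega)$ with $\omega=\sum_{k\in J(y)}\widehat P_k(x)$. This difference has $L^2$ norm $O(L)$. Splitting at $\omega=1/2$ bounds its mean by $O(L\sqrt{\E\omega})$. On average over the grouping, $\E\omega\le1/G+\E\widehat P_y(x)$.

If $y$ is neither exceptional nor in $K$, and $x\notin\mathcal N$, then $\log\widehat P_y\le\log\tau_y+2s$. On a fresh pair, (G1) shows that $\log\tau_y$ is at most $-R_y$ plus an $O(\sqrt L)$-sub-Gaussian variable. As $R_k\ge\varepsilon L$ for almost all tokens, $\E\widehat P_y(x)$ is negligible. Thus $L\sqrt{\E\omega}=O_\PP(1/L)$, which proves Theorem~\ref{t1}.

\section{Proof of Theorem 3}\label{C}

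A linear change of coordinates reduces to $\Sigma=I$. Let $\bar B=(u_k,\zeta_k)_k$ be the true head. It satisfies \eqref{foc} with $\alpha=\one$ and $\kappa_k=0$. The argument following \eqref{foc} shows that it is moderate after a shift of the biases. With $T_k=I$ we have $r_k=h_k-p/(2n_k)$.

\subsection{Below the threshold}

By (G1), $\PP(-\log q_k(x)<h_k-\varepsilon L/2\mid y=k)\lesssim V^{-c}$. So $\delta_k\lesssim V^{-c}$ for every $k$, and Lemma~\ref{l3} gives
\[
\inf_B\widehat R(B)\le H-pV/(2n)+\negl .
\]

The lower bound must cover heads of any norm. To gain room, we tilt a slightly sharpened version of $q$. Let $\eta=L^{-3}$, let $\mathcal L=\Delta-x\cdot\nabla$ be the Ornstein--Uhlenbeck generator, and set
\[
q_k'=q_k-\eta\phi\,\mathcal Lq_k,\qquad \phi(x)=\min\Bigl\{1,\frac{L^2}{\max_l|u_l\cdot x|}\Bigr\}.
\]
With $a_k=u_k-\sum_lq_lu_l$, we have
\[
\mathcal Lq_k/q_k=|a_k|^2-\sum_lq_l|a_l|^2-x\cdot a_k .
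\]
So $\phi\,\mathcal Lq_k/q_k$ is bounded by $O(L^2)$ and is $O(L^2)$-Lipschitz in the maximum norm of the logits. Hence $q'$ is a stable probability vector with $q_k'/q_k=1+O(1/L)$. The event $\phi<1$ has probability $O(e^{-cL^3})$. Gaussian integration by parts therefore gives
\[
\E[q_k'X]=\pi_k\bigl((1+\eta)\mu_k,1\bigr)+O(V^{-10}).
\]

Apply Lemma~\ref{l2} with $\alpha=\one$, $\bar P=q'$, $T_k=(1+\eta)I$ and $D=5$. We still have $\delta_k\lesssim V^{-c}$ for every $k$. Thus
\begin{align}
\hE[\nu_kX]&=\pi_k\bigl((1+\eta)(\mu_k+g_k),1\bigr)+O(\pi_kL^{-5})\notag\\
&=(1+\eta)\hE[\one_{y=k}X]-\eta\pi_k(0,1)+O(\pi_kL^{-5}).\label{over}
\end{align}
Let $\mathrm{Ent}(\nu)=-\sum_k\nu_k\log\nu_k$. Here $-\log\tau_k=c-\bar z_k-\xi_k\cdot x+v_k/2+O(1/L)$. So \eqref{kl}, \eqref{over} and Lemma~\ref{l1} give
\[
\hE\,\mathrm{Ent}(\nu)\ge H-pV/(2n)-o_\PP(1).
\]

Now take any head $B$. Subtracting a common affine function from its logits, we may assume $\sum_k\pi_k\theta_k=0$. Then
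\[
c_B\ge\mathrm{Ent}(\nu)+\sum_k\nu_kz_k,\qquad c_B\ge\max_kz_k\ge\tfrac12\sum_k\pi_k|z_k| .
\]
By symmetrization and contraction, $\sup_{|\theta|=1}\bigl|(\hE-\E)|\theta\cdot X|\bigr|=O_\PP(\sqrt{p/n})=o_\PP(1)$. Hence $\hE|z_k|\gtrsim|\theta_k|$ for all heads simultaneously. Add $\eta$ times the second inequality to the first, average, and use \eqref{over}:
\[
(1+\eta)\widehat R(B)\ge\hE\,\mathrm{Ent}(\nu)+(c_3\eta-CL^{-5})\sum_k\pi_k|\theta_k| ,
\]
where $c_3>0$. The last coefficient is positive for large $V$. So $\widehat R$ is coercive on normalized heads and attains its minimum. Since $\eta L\to0$, this also proves the lower bound.

\subsection{Above the threshold}

Take $T_k=I$ and $\bar P=q$. The hypothesis implies $p\asymp mL$. For each $k$ we construct an affine function that is strictly above $c(x_t)$ when $y_t=k$, and strictly below it otherwise. Together these functions form the required head.

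Fix $k$. Put $\sigma_t=1$ if $y_t=k$ and $\sigma_t=-1$ otherwise, and let $\rho=\varepsilon L/4$. Start from $\widetilde z_k-2\rho$, whose margins are $d_t=\sigma_t(\log\tau_k(x_t)-2\rho)$. We claim that, except with probability $O(V^{-10})$,
\begin{equation}\label{energy}
\sum_t(\rho-d_t)_+^2\lesssim mL .
\end{equation}

For the examples with $y_t\ne k$, condition on the labels and on class $k$. We have
\[
\E(\log\tau_k-\rho)_+^2\le2e^{-\rho}\E\tau_k\lesssim\pi_k.
\]
So their part of \eqref{energy} has mean $O(m)$. Its square root is $O(\sqrt L)$-Lipschitz, and (G1) applies.

For the examples with $y_t=k$, let $\Gamma$ be the Gram matrix of the vectors $x_t-\mu_k$. For a unit vector $a$, (G1) and the trace estimate in Lemma~\ref{l1} give $|\sum_ta_t(x_t-\mu_k)|=\sqrt p+O(\sqrt m)$, except with probability $e^{-Cm}$. A net argument yields $\|\Gamma-pI\|\lesssim\sqrt{pm}$. Applying this to the all-ones vector gives
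\[
\sum_{t:y_t=k}(g_k\cdot x_t-p/n_k)^2\lesssim mL .
\]
Also $\sum_{t:y_t=k}(\log q_k(x_t)+h_k)^2\lesssim mL$ by (G1). Since $p/(2n_k)-h_k\ge4\rho$, this proves \eqref{energy}.

It remains to repair the small margins. The singular value bound used in Lemma~\ref{l1} gives a constant $c_4>0$ such that, with probability tending to one,
\begin{equation}\label{rip}
\|p^{-1}\mathbf X_I\mathbf X_I^T-\mathrm{Id}\|\le1/2\quad\text{whenever }|I|\le c_4m .
\end{equation}
Start at $w^{0}=0$ and iterate
\[
a^j_t=(\rho/3-d_t-\sigma_tw^j\cdot x_t)_+,\qquad w^{j+1}=w^j+\frac1p\sum_ta_t^j\sigma_tx_t .
\]
If $a^j_t>0$, then $d_t<2\rho/3$ or $|w^j\cdot x_t|>\rho/3$. So, while $|w^j|=O(1)$, \eqref{energy} and \eqref{rip} show that $a^j$ has $O(m/L)$ nonzero entries. Applying \eqref{rip} to the support of $a^j$ gives $|w^{j+1}-w^j|\le2|a^j|/\sqrt p$. Applying it to the union of the supports of $a^j$ and $a^{j+1}$ gives $|a^{j+1}|\le|a^j|/2$. Since $|a^0|^2\lesssim mL\asymp p$, induction yields $|w^j|\le4|a^0|/\sqrt p=O(1)$ for all $j$.

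Thus $w^j$ converges. Adding its limit to $\widetilde w_k$ makes every margin at least $\rho/3$. A union bound over $k$ completes the proof.

\section{Proof of the Corollaries}\label{D}

\paragraph{Corollary \ref{c1}.}
Take $\alpha=\alpha^*$. Since $\E[\bar P_y/q_y]=1$ and $a_+\le e^a$, we have
\[
\sum_k\pi_k(h_k-R_k)_+\le1.
\]
Together with $2\df_1-\df_2\le p$ and $r_k\ge-1$, this gives
\[
\mathcal R_{\rm train}\ge\sum_k\bigl(\pi_kh_k-p/(2n)\bigr)_+-2 .
\]
Comparing $B_\alpha$ with the true head in \eqref{pop} gives $\sum_k\alpha_k\pi_kR_k\le\sum_k\alpha_k\pi_kh_k+C\lambda L$. Also $2\df_1-\df_2\ge\df_1\ge p(1-M\kappa_k)$. So by \eqref{kkt},
\[
\mathcal R_{\rm train}\le\sum_k\alpha_k\bigl(\pi_kh_k-p/(2n)\bigr)+C\lambda L+1 .
\]
Theorem~\ref{t2} now proves the first claim.

For the second, $\mathcal R_{\rm test}=\mathcal R_{\rm train}+n^{-1}\sum_k\df_1(\kappa_k)$. If $\alpha_k=1$, then $0\le p-\df_1(\kappa_k)\le C\lambda p$. If $\alpha_k<1$, then $r_k\le0$, and so $\pi_k(h_k-R_k)\ge\varepsilon p/(2n)$. There are at most $2n/(\varepsilon p)$ such tokens. Hence $n^{-1}\sum_k\df_1(\kappa_k)$ is within $C\lambda L+2/\varepsilon$ of $pV/n$.

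\paragraph{Corollary \ref{c2}.}
By symmetry and uniqueness, $\alpha_k^*$, $\kappa_k=\kappa$ and $\bar b_k$ do not depend on $k$. For the same reason,
\[
\bar w_k=\vartheta\sqrt{2L}\,\Bigl(\hat u_k-V^{-1}\sum_l\hat u_l\Bigr),\qquad \hat u_k=u_k/|u_k|,
\]
for a scalar $\vartheta$, which is bounded because $\bar B$ is moderate. For independent standard Gaussians $Z_k$, the free energy of the random energy model \cite{Derrida,Bovier} is
\[
L^{-1}\log\sum_ke^{\vartheta\sqrt{2L}Z_k}\longrightarrow\psi(\vartheta)=\begin{cases}1+\vartheta^2,&|\vartheta|\le1,\\ 2|\vartheta|,&|\vartheta|\ge1,\end{cases}
\]
in probability and in mean. Since $\beta<1$, it follows that $\max_k\PP(y=k\mid x,\zeta)\to0$ in probability. Gaussian integration by parts then gives $\E[\hat u_y\cdot x]=(1+o(1))\sqrt{2\chi L}$.

So \eqref{pop}, divided by $\alpha_1L$, equals $\psi(\vartheta)-2\vartheta\sqrt\chi+\kappa(1-1/V)\vartheta^2+o(1)$, locally uniformly in $\vartheta$. With $t=1/(1+\kappa)$, its minimizer is $t\sqrt\chi+o(1)$. As $\df_j=pt^j$, we obtain
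\[
r_k/L=1-(\chi+\gamma)(2t-t^2)+o(1),\qquad \mathcal R_{\rm test}/L=1-\chi(2t-t^2)+\gamma t^2+o(1).
\]
We have $t\le1/(1+\lambda)$ and $r_k\ge-1$. Either the first inequality is an equality or $r_k\le0$. Since $2t-t^2$ increases on $[0,1]$, these conditions identify the stated limit of $t$. Theorem~\ref{t2} completes the proof.

\end{document}
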